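# The price of reducing cost effective active search to budgeted search

Claude

*Autonomous unpublished manuscript*

## Abstract

Active search has two dual formulations: find as many positives as possible within a budget, or find $T$ positives at minimum expected cost. We ask how well the second problem can be solved given a perfect solver for the first. We show that on a pool of $n$ points, the best achievable approximation ratio is $\Theta(n^{1/4})$. We first construct instances on which following the exactly optimal budgeted policy loses a factor $\Omega(n^{1/4})$, even if the budget is chosen anew before every query with unlimited computation. We then give a simple rule for choosing budgets that achieves ratio $O(\min\{T,n^{1/4}\})$ under every prior. This ratio is optimal up to a constant for every $T\le\sqrt n$.

## 1 Introduction

In active search, we are given a pool of $n$ points and a joint prior on their binary labels, and we query labels one at a time in search of positives. The *budgeted* problem is to maximize the expected number of positives found in $b$ queries [Garnett et al., 2012]. *Cost effective active search* (CEAS) is to minimize the expected number of queries needed to find $T$ positives [Jiang et al., 2019].

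Jiang et al. [2019] considered solving CEAS by handing an estimated budget to a budgeted policy. They argued against this because budgets and targets do not correspond one-to-one and the expectations linking them are intractable. In their drug discovery experiments, such reductions beat greedy search but lost to a policy designed for CEAS. Those experiments used a heuristic budgeted policy and heuristic budgets, so they do not isolate the cause of the loss. We remove both sources of error and ask: *if the budgeted problem is solved exactly, and the budget is chosen as well as possible at every step, how much is still lost?*

The answer is a factor $\Theta(n^{1/4})$. The lower bound has no computational content. It comes from the budgeted objective, which values a small chance of many positives as highly as a certain few. The upper bound holds because this preference can mislead the search for long only if the pool is rich in positives, and then greedy steps work well.

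## 2 Related work

Garnett et al. [2012] derived the optimal budgeted policy. Jiang et al. [2017] proved that it is hard to approximate and proposed the ENS heuristic. Jiang et al. [2019] gave an $\Omega(n^{0.16})$ lower bound for CEAS policies with limited access to an inference oracle. That bound concerns computation and says nothing about policies equipped with an exact budgeted solver. Our construction borrows from these papers the clumps of correlated points and the use of labels to encode where other positives lie. It also uses random polynomials, as in secret sharing [Shamir, 1979].

For $T=1$, greedy search is a 4-approximation under any prior [Feige et al., 2004, Kaplan et al., 2005]. For general targets, logarithmic guarantees are known under adaptive submodularity [Golovin and Krause, 2011, Al-Thani et al., 2022] and for priors with polynomial support [Navidi et al., 2020]. Ghuge et al. [2026] approximate the best nonadaptive policy under arbitrary priors, and the best adaptive policy under certain graph-structured priors. We allow arbitrary priors and compare with the best adaptive policy.

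The closest work in technique concerns stochastic $k$-TSP with independent rewards. Ene et al. [2017] solve budgeted problems with doubling budgets and rewards truncated at the remaining target. We use the same standard doubling argument. H. Jiang et al. [2020] point out that without truncation, rare large rewards can make this approach arbitrarily bad. Thus the mechanism behind our lower bound is known. In active search, however, each query yields at most one positive, so a large reward takes time to collect and occupies space in the pool. To our knowledge, the resulting loss has not been determined before.

## 3 Budget-driven policies

The search ends when $T$ positives have been found or the pool is exhausted. Its cost is the number of queries, and $\mathrm{OPT}$ is the minimum expected cost over all adaptive policies.

Given observations $\mathcal D$, let $V_b(\mathcal D)$ be the maximum expected number of positives found in $b$ further queries, stopping early if the pool runs out. A point is *$b$-optimal* at $\mathcal D$ if it is the first query of a policy attaining $V_b(\mathcal D)$.

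**Definition 1.** *A* solver *maps each pair $(\mathcal D,b)$ to a $b$-optimal point. A* schedule *chooses a budget $b\ge1$ before every query. Together they form a* budget-driven policy, *which always queries the point returned by the solver. The schedule may depend arbitrarily on the prior, the target, the solver, the history and independent random bits.*

By Bellman's principle, the budgets $\lambda,\lambda-1,\dots,1$ execute an optimal policy for budget $\lambda$. We call this a *run of length $\lambda$*. Constant budgets, and budgets proportional to the remaining target, give exact versions of the ENS baselines of Jiang et al. [2019].

The constant budget $1$ gives greedy search, which can lose a factor $\Omega(\sqrt n)$. To see this, take $T=k\ge4$ and $k$ clumps of $k$ points, with one uniformly random clump positive and the rest negative. Add $k^2$ independent points of probability $2/k$. Then $\mathrm{OPT}\le2k$. Greedy search takes the independent points first, and by Markov's inequality it is unfinished after $\lfloor k^2/4\rfloor$ steps with probability at least $1/2$.

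### 3.1 A limit on every reduction

If $b=n$, every point is $b$-optimal, so a solver could hide the optimal CEAS policy in its tie-breaking. Any lower bound must exclude this. Either of two mild conditions suffices.

**Theorem 1.** *There is a constant $c>0$ such that for all $n$ and all $T\le\sqrt n$, some prior on $n$ points forces*
$$\mathbb E[\mathrm{cost}]\ \ge\ c\,\min\{T,n^{1/4}\}\cdot\mathrm{OPT}$$
*for every budget-driven policy that either (i) uses only budgets $b\le n/2$, with any solver, or (ii) uses any budgets, with a solver that breaks ties toward the point most likely to be positive.*

Take $T=K\approx n^{1/4}$. Our instance has a *shortcut*, which almost always yields $K$ positives after about $K^2$ queries. It also has a *lottery*, in which each query has a chance of order $K^{-3}$ of unlocking about $K^2$ positives. Both pay about $1/K$ positives per query, but winning the lottery takes about $K^3$ queries. We choose the constants in the lottery's favor.

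The difficulty is to show that an exactly optimal solver never starts on the shortcut, at *any* budget. With a large budget, it should want both rewards. We therefore make winning the lottery reveal the shortcut too, so that searching for the shortcut is wasteful. The proof is in the supplementary material.

## 4 An optimal reduction

### 4.1 The schedule

We maintain a level $\lambda$, initially $1$. Let $r$ be the remaining target, let $\rho$ be the largest power of two with $\rho\le r$, and let $\kappa=(n/\rho)^{1/3}$. Until the search ends, apply the first rule whose condition holds:

1. If $\lambda>n/2$, use budget $1$ until the end.
2. If $V_\lambda(\mathcal D)<r/2$ or $\lambda V_1(\mathcal D)<1/2$, double $\lambda$.
3. If $\lambda V_1(\mathcal D)\ge\rho/\kappa$, take one step with budget $1$.
4. Otherwise, perform a run of length $\lambda$.

The schedule needs only the values of budgeted problems. For $n\ge2$ it satisfies condition (i) of Theorem 1.

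### 4.2 Approximation guarantee

**Theorem 2.** *For every prior, target and solver, this schedule has*
$$\mathbb E[\mathrm{cost}]\ \le\ 360\,\min\{T,n^{1/4}\}\cdot\mathrm{OPT}.$$

*Proof.* Let $\mu=\min\{T,n^{1/4}\}$. A *stage* consists of all applications of rules 3 and 4 that begin with a given pair $(\lambda,\rho)$. These are consecutive.

**Cost of a stage.** Condition on the history at the start of the stage. Each greedy step succeeds with probability at least $\max\{\rho/\kappa,1/2\}/\lambda$, and at most $\rho$ of them succeed. Their expected number is therefore at most $\lambda\min\{\kappa,2\rho\}$.

Runs occur only if $1/2\le\lambda V_1<\rho/\kappa$, which implies $\kappa<2\rho$. Let $N$ be the number of runs and $S$ the number of positives they find, where we imagine completing the last run even if the target has been reached. Each run finds at least $\rho/2$ positives in conditional expectation, so $\mathbb E[S]\ge\rho\,\mathbb E[N]/2$.

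We bound $S$ in two ways. First, the runs before the last find fewer than $\rho$ positives in total, and $\rho\le2V_\lambda\le2\lambda$. Hence $S\le3\lambda$. Second, $S$ is at most the number of unqueried positives when the first run begins. At that time every point has probability at most $V_1<\rho/(\kappa\lambda)$, so $\mathbb E[S]\le n\rho/(\kappa\lambda)$. Taking the geometric mean of the two bounds gives
$$\mathbb E[S]\le\sqrt{3n\rho/\kappa}=\sqrt3\,\kappa\rho .$$
Thus $\mathbb E[N]\le2\sqrt3\,\kappa$, and the stage has expected cost at most $5\lambda\min\{\kappa,2\rho\}$.

**Cost of a level.** Over powers of two $\rho\le T$, the sum of $\min\{2\rho,(n/\rho)^{1/3}\}$ is at most $4T$. Splitting it at $\rho=n^{1/4}$ into two geometric series shows that it is also at most $9n^{1/4}$. So level $\lambda$, given that it is reached, has expected cost at most $45\mu\lambda$. This also holds under rule 1, which costs at most $n<2\lambda$.

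**Probability of reaching a level.** Let $\tau$ be the cost of a deterministic optimal CEAS policy on the same labels. Suppose rule 2 doubles $\lambda$ at $\mathcal D$. Simulate the first $\lambda$ steps of the optimal policy, reading labels from $\mathcal D$ when possible. If $\tau\le\lambda<n$, the simulation finds at least $r$ positives outside $\mathcal D$. Hence $\Pr(\tau\le\lambda\mid\mathcal D)\le V_\lambda/r$.

Until its first new positive, the simulation follows a fixed list of at most $\lambda$ new points. Hence also $\Pr(\tau\le\lambda\mid\mathcal D)\le\lambda V_1$. One of these bounds is below $1/2$, so level $2\lambda$ is reached with probability at most $2\Pr(\tau>\lambda)$. Summing over powers of two,
$$\mathbb E[\mathrm{cost}]\le45\mu\Big(1+4\sum_\lambda\lambda\Pr(\tau>\lambda)\Big)\le360\,\mu\,\mathbb E[\tau].\qquad\square$$

### 4.3 Truncating the utility

The polynomial loss comes from rewarding positives beyond the target. Suppose a run instead maximizes $\mathbb E[\min\{U,r\}]$, where $U$ is the number of positives it finds, in the spirit of Ene et al. [2017]. Double $\lambda$ when this value is below $r/2$, and otherwise perform a run, keeping rule 1. The truncated rewards in a stage total less than $2\rho$, so $\mathbb E[N]\le4$. The last step of the proof then gives ratio $32(1+\log_2T)$. By Theorem 1, no choice of budgets can substitute for this change of utility.

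## 5 Conclusion

An exact solver for budgeted active search yields a $\Theta(n^{1/4})$ approximation for CEAS, and no schedule does better. This supports the view of Jiang et al. [2019] that CEAS needs its own policies, for a reason independent of computation. It also shows that a well-scheduled budgeted solver is polynomially better than greedy search in the worst case.

Our lower bound is asymptotic and uses an artificial prior. The loss under practical models remains open, as does its exact dependence on $T$ when $T>\sqrt n$.

---

# Supplementary material: proof of Theorem 1

## A The instance

Every policy has ratio at least $1$, so we may assume that $\min\{T,n^{1/4}\}$ exceeds a large constant. Let $K$ be the largest power of $4$ with $K\le T$ and $16K^4\le n$. Then $K>\min\{T,n^{1/4}\}/8$ and $T\le64K^2$. Set
$$A=2^{10},\qquad q=K^2,\qquad \nu=A/q,\qquad L=K^3/A,\qquad\text{so that }\nu L=K.$$

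Hidden variables assign each point a *weight* $w_x$. Its label is $y_x=\mathbf 1[U_x<w_x]$, where the $U_x$ are independent and uniform on $[0,1)$. The expected number of positives a policy finds, its *value*, therefore equals the expected total weight of its queries.

**Encoding bits.** Let $g=\lceil160\ln K\rceil$. We store a bit in $2g$ points. One half have weight $1/2$ and the other half $3/4$, and the bit determines which half is which. By Hoeffding's inequality, comparing the numbers of positives in the halves recovers the bit with error probability at most $e^{-g/16}\le K^{-10}$.

**Grids.** There are three grids $Z_1,Z_2,Z_3$. The rows of $Z_i$ are indexed by distinct elements of the field $\mathbb F_{q_i}$, and its columns by the whole field. Independently for each $i$, draw a uniform polynomial $f_i$ over $\mathbb F_{q_i}$ of degree less than $d_i$. The points $(a,f_i(a))$ are *marked*. Unmarked points have weight $0$.

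| Grid | Rows | $q_i$ | $d_i$ | Weights of marked points |
|---|---|---|---|---|
| $Z_1$ (shortcut) | $4K$ | $K^2$ | $2$ | $1/2$ |
| $Z_2$ (prize) | $K^2$ | $K^2$ | $K$ | $1/2$ |
| $Z_3$ (directory) | $m_3=2g(K+2)\log_2q$ | $K^{5/2}$ | $K^{1/2}$ | encode $f_1,f_2$, in row order |

By polynomial interpolation, any $d\le d_i$ distinct points of $Z_i$ are all marked with probability at most $q_i^{-d}$. In particular, any grid point is marked with probability at most $1/q$, and any two with probability at most $1/q^2$.

**Clumps.** There are $L$ clumps of $4K$ points, each with a designated *head*. One clump, chosen uniformly and independently of the polynomials, is *active*. Its head has weight $1$. Its other points encode $f_3$, which takes $O(\sqrt K\log^2K)$ of them, and the unused ones have weight $1/2$. All points of inactive clumps have weight $0$.

**Other points.** The grids and clumps occupy at most $2K^4\le n/8$ points. We add $T-K$ *sure positives*. The remaining points, at least $3n/4$ of them, are *noise* and have weight $\nu$. We ignore the sure positives until Section C.

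The $R=4K+m_3=O(K\log^2K)$ points that lie in the active clump or are marked in $Z_3$ each have weight at least $1/2$. Their total weight $w$ is deterministic. Let $J=K^2+4K$ be the number of marked points in $Z_1\cup Z_2$.

## B The choices of the solver

Call $\mathcal D$ *clean* if it consists of at most $L/2$ observations, all of them noise points or negative heads. A clump is *open* if its head is unobserved. Given a clean $\mathcal D$, the active clump is uniform among the $\ell\ge L/2$ open clumps, the polynomials retain their prior, and at least $n/2$ noise points remain.

**Lemma 1.** *If $\mathcal D$ is clean and $b\le n/2$, every $b$-optimal point is a noise point or the head of an open clump.*

Fix such $\mathcal D$ and $b$. We begin with two observations.

**The value of knowing the active clump.** For $0\le v<R$, let $H(v)$ be the optimal value of $v$ queries for a policy that is told the active clump. For $v\ge R$, let
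$$H(v)=w+\tfrac12\min\{v-R,J\}+\nu\,(v-R-J)_+ .$$
In this range, $H(v)$ bounds the total weight of *any* $v$ points. Put $\eta=2K^{-6}$.

**Observation 1.** *(a) $H(v+1)-H(v)$ is at least $1/3$ for $v<R+J$ and equals $\nu$ thereafter. (b) For $1\le v\le n/2$, a policy told the active clump can attain value at least $H(v)-\eta$ in $v$ queries, starting with the head.*

*Proof.* Fewer than $K^2$ bits are encoded, so all decode correctly except with probability at most $K^{-8}$.

(a) Only $v<R$ needs proof. Extend an optimal $v$-query policy by one query. Take an unqueried point of the active clump if there is one. Otherwise decode $f_3$ and take an unqueried point of $Z_3$ on the decoded polynomial, which exists because $v<R$. The new point has weight at least $1/2$ unless decoding fails.

(b) For any budget, an optimal informed policy almost surely queries the head, since otherwise it would gain by substituting the head for its last query. The head's label is known, so this query can be moved first. This settles $v<R$. For $v\ge R$, read the clump, then the decoded marked points of $Z_3$, then those of $Z_1\cup Z_2$, then noise. Decoding errors lose at most $(R+J)K^{-8}\le\eta$. $\square$

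**The null run.** Let $\pi$ be a deterministic $b$-query policy starting from $\mathcal D$, extended arbitrarily to impossible histories without repeating queries. Its *null run* answers all clump queries with $0$ and all other queries truthfully. The null run is independent of which clump is active. The real run makes the same queries up to and including its first query in the active clump.

**Observation 2.** *If $b\le2L$, the null run queries more than $6K$ marked points with probability at most $2^{-\sqrt K}$. This also holds conditionally on the noise labels.*

*Proof.* Note that $d_2q_2=d_3q_3=AL$. Fix all $U_x$ and $f_1,f_2$. The times of the first $d_3$ marked queries in $Z_3$ then determine the run up to the last of them, and hence determine those $d_3$ points. So the probability of at least $d_3$ such queries is at most
$$\binom{2L}{d_3}q_3^{-d_3}\le(2e/A)^{\sqrt K}.$$

Next fix all $U_x$ and $f_1,f_3$. The first $K$ marked points queried in $Z_2$ are determined by their times together with the sequence of labels seen at marked points of $Z_3$. So the probability of at least $K$ marked queries in $Z_2$ and fewer than $\sqrt K$ in $Z_3$ is at most $2^{\sqrt K}(2e/A)^K$. Outside these two events there are at most $4K+K+\sqrt K$ marked queries. $\square$

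Put $\varepsilon=2L\cdot2^{-\sqrt K}$, and note that $\varepsilon+\eta=o(\nu)$.

*Proof of Lemma 1.* We first show that $\pi$ is strictly suboptimal if its first query is a grid point.

**Case 1: $b\ge\ell+R+J/2$.** Order the open clumps by when the null run first queries them, with unqueried clumps last in a fixed order. The rank $i$ of the active clump is uniform on $\{1,\dots,\ell\}$. Scanning heads in a fixed order and then applying Observation 1(b) shows that
$$V_b(\mathcal D)\ge\mathbb E[H(b-i+1)]-\eta .$$
Let $I$ indicate that the first query of $\pi$ is unmarked, so $\mathbb E[I]\ge1/2$. There are three possibilities for the weight that $\pi$ collects.

- *It queries the active clump.* Then at least $i-1+I$ of its queries have weight zero, so it collects at most $H(b-i+1-I)\le H(b-i+1)-\nu I$.
- *It does not, and $b\ge\ell+R+J$.* Adding the active clump to its queries would add weight at least $2K$. So it collects at most
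$$H(b+4K)-2K\le H(b-i+1)+\nu(L+4K)-2K\le H(b-i+1)-\nu .$$
- *It does not, and $b<\ell+R+J\le2L$.* Then the real run is the null run. Outside the event of Observation 2, it collects at most $6K+\nu b\le8K\le J/4-\nu\le H(b-i+1)-\nu$.

Hence its value is at most $\mathbb E[H(b-i+1)]-\nu/2+\varepsilon<V_b(\mathcal D)$.

**Case 2: $b<\ell+R+J/2$.** Here we compare what grid queries earn with the value of the time they consume.

*The value of time.* Define
$$W(k,u)=\max_{0\le m\le\min\{k,u\}}\Big\{\sum_{i=0}^{m-1}H(u-i)+(k-m)(u-m)\nu\Big\}.$$
Scanning up to $m$ heads, and turning to noise if all are negative, shows that
$$V_b(\mathcal D)\ge W(\ell,b)/\ell-\eta.\tag{1}$$
For $1\le u<k+R+J/2$ we claim that
$$W(k,u)-W(k-1,u-1)\ge H(u)\quad(k\ge1),\tag{2}$$
$$W(k,u)-W(k,u-1)\ge\delta(k,u):=\max\{\nu k,\ \tfrac16\min\{k,u,J\}\}.\tag{3}$$

For (2), increase the maximizer for $(k-1,u-1)$ by one. For (3), let $m$ be the maximizer for $(k,u-1)$. Keeping $m$ gains $H(u)-H(u-m)+(k-m)\nu\ge\nu k$. If $m=k$, this gain is also at least $\min\{k,J/2\}/3$, by Observation 1(a) and $u-k<R+J/2$. If $m<k$, using $m+1$ instead gains at least $H(u)-\nu u\ge(1/3-\nu)\min\{u,J\}$. This proves (3).

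In the null run, let $\ell_t$ be the number of open clumps not queried before step $t$, and let $u_t=b-t+1$. Call step $t$ an *opening* if it queries one of these clumps. Since $u_t-\ell_t$ never increases, (2) and (3) apply at every step. They telescope to
$$\sum_{\text{opening }t}H(u_t)+\sum_{\text{noise }t}\nu\ell_t\ \le\ W(\ell,b)-\sum_{\text{grid }t}\delta(\ell_t,u_t).\tag{4}$$

*The value of $\pi$.* Given the null run, the real run has avoided the active clump before step $t$ with probability $\ell_t/\ell$. Each opening meets the active clump with probability $1/\ell$.

Suppose opening $t$ meets it. Let $h$ be the expected weight collected from step $t$ onward, given this event and the earlier history. If $u_t\ge R$, then $h\le H(u_t)$. Otherwise, let $P_t$ be the prior probability of the grid labels seen before $t$. An informed policy could execute the same continuation without having seen those labels and earn at least $P_th$. So $P_th\le H(u_t)$, which gives $h\le H(u_t)+R(1-P_t)$. Together with (4), this yields
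$$\ell\cdot\mathrm{value}(\pi)\le W(\ell,b)+\mathbb E[-X_1+X_2+X_3],\tag{5}$$
where, summing over steps of the null run,
$$X_1=\sum_{\text{grid }t}\delta(\ell_t,u_t),\qquad X_2=\sum_{\text{marked }t}\ell_t,\qquad X_3=R\sum_{\substack{\text{opening }t\\u_t<R}}(1-P_t).$$

We bound these terms conditionally on the noise labels. The *blank run* answers all grid queries with $0$ as well, so it is now deterministic. The null run follows it up to and including the first marked query. Let its grid queries occur at times $1=t_1<\dots<t_M$. Let $k_a,v_a,\delta_a$ be its values of $\ell_t,u_t,\delta(\ell_t,u_t)$ at $t=t_a$, and set them to zero for $a>M$. All three sequences are nonincreasing. Put
$$C=\sum_{a\le q}\delta_a\ \ge\ \delta_1\ \ge\ \nu\ell .$$
Let $p_a$ be the probability that query $t_a$ is the first marked one. Since $p_a\le1/q$ and $\sum_ap_a\le1$, every nonnegative nonincreasing sequence $z_a$ satisfies
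$$\sum_ap_az_a\le\frac1q\sum_{a\le q}z_a.\tag{6}$$

*Bounding $X_1$.* For $a\le\min\{M,q/2\}$, the null run follows the blank run through query $t_a$ with probability at least $1/2$. Therefore $\mathbb E[X_1]\ge\frac12\sum_{a\le q/2}\delta_a\ge C/4$.

*Bounding $X_2$.* By (6), the first marked query contributes $\sum_ap_ak_a\le C/(q\nu)=C/A$.

Let $p'_a\le p_a$ be the probability that query $t_a$ is the first marked one and another follows. The label of the first and the time of the second determine both points, so $p'_a\le2v_a/q^2$. Combined with $p'_a\le1/q$, this gives $p'_a\le2\min\{v_a,q\}/q^2$. We claim that
$$\sum_ap'_ak_a\le\frac4{q^2}\sum_{a\le q}k_a\min\{v_a,q\}.\tag{7}$$
If $M\le q$, this is immediate. If $M>q$, then (6) bounds the left side by $\frac2q\sum_{a\le q/2}k_a$. Moreover $v_a\ge q/2$ for all $a\le q/2$, so (7) holds again.

Since $k_a,q\le L$, we have $k_a\min\{v_a,q\}\le L\min\{k_a,v_a,J\}\le6L\delta_a$. By Observation 2, the marked queries after the first therefore contribute at most
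$$6K\cdot\frac{4}{q^2}\cdot6LC+\ell\varepsilon=\frac{144\,C}{A}+\ell\varepsilon .$$

*Bounding $X_3$.* In any run that follows the blank run through query $t_a$, at most $z_a=\min\{k_a,v_a,R\}\le6\delta_a$ later openings have $u_t<R$. Openings after the first marked query thus contribute at most $R\sum_ap_az_a$.

All other openings lie on the blank run and have $1-P_t\le\sum_{a:\,t_a<t}p_a$. Exchanging the sums shows that they too contribute at most $R\sum_ap_az_a$. By (6), $\mathbb E[X_3]\le12RC/q$.

For large $K$ we have $\frac14-\frac{145}{A}-\frac{12R}{q}\ge\frac1{10}$. Averaging over the noise labels in (5) and using (1),
$$\mathrm{value}(\pi)\le W(\ell,b)/\ell-\nu/10+\varepsilon<V_b(\mathcal D).$$
So no grid point is $b$-optimal.

**The remaining clump points.** Querying a known negative is strictly suboptimal, since a spare noise point could be queried instead. It remains to exclude a point $x$ of an open clump $\Gamma$ other than its head.

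Let $Q_1$ be the optimal value of $b$ queries given that $\Gamma$ is active. Let $Q_0$ be the optimal value of $b-1$ queries given that it is inactive. Starting with the head attains both. A policy starting with $x$ earns at most $Q_1$ and $Q_0$ in the respective cases, so it is optimal only if it also attains both.

To attain $Q_1$, it must almost surely query the head and avoid all other clumps when $\Gamma$ is active. Since $w_x\le3/4$, some possible history therefore consists of $y_x=0$, then only grid and noise observations, and then another query in $\Gamma$. This history is also possible when $\Gamma$ is inactive. In that case the second query in $\Gamma$ is wasted, so the policy does not attain $Q_0$. $\square$

## C Comparing the costs

**Upper bound on the optimal cost.** Take the $T-K$ sure positives, then scan $Z_1$ row by row. Each row costs at most $q$ and independently contains a positive with probability $1/2$. Two positives determine $f_1$, after which we query the remaining marked points of $Z_1$. The expected cost in $Z_1$ is at most $4q+4K$.

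By Hoeffding's inequality, $Z_1$ has fewer than $K$ positives with probability at most $e^{-K/2}$. In that case, query the noise points and then the rest of the pool until the search ends. This costs at most twice the number of noise queries, and so at most $2K/\nu$ in expectation. Hence
$$\mathrm{OPT}\le T+5K^2\le69K^2.$$

**Lower bound for a budget-driven policy.** Suppose the observations other than sure positives are clean, and that $s$ sure positives remain. We check that the solver returns a sure positive, a noise point or an open head.

If $b\le s$, only sure positives are optimal. If $b>s$, a policy loses nothing by stopping after $b-s$ other queries and spending the rest on sure positives. So any other $b$-optimal point is $(b-s)$-optimal in the instance without sure positives. For $b\le n/2$, Lemma 1 applies.

A budget $b>n/2$ occurs only under condition (ii). If $s>0$, the solver returns a sure positive. If $s=0$, every policy must query some noise point. By exchangeability we may take its first noise point to be a fixed one, and move that query to the front. So noise points are $b$-optimal. They are also the most probable points, since $\nu>\max\{1/q,2/L\}$, and the solver returns one.

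Consequently, during its first $L/4$ steps, the policy queries only these three kinds of points unless a head turns out positive. That happens with probability at most $1/4$. The expected number of noise positives in these steps is at most $\nu L/4=K/4$, so there are $K$ of them with probability at most $1/4$. With probability at least $1/2$, the search is therefore unfinished after $L/4$ steps. We conclude that
$$\frac{\mathbb E[\mathrm{cost}]}{\mathrm{OPT}}\ \ge\ \frac{L/8}{69K^2}\ =\ \frac{K}{552A}\ =\ \Omega\big(\min\{T,n^{1/4}\}\big).\qquad\square$$
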